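# Low-Degree Tensor Completion Given Arbitrary Side Information: Weight Vectors Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Known efficient algorithms need about $n^{t/2}$ noisy entries to complete a low rank tensor of order $t$. Yu and Xi showed that nearly linearly many suffice if one is also given a weight vector correlated with the latent factors. We prove a converse for low-degree estimators on the standard hard instance, a random rank one sign tensor. Any side information that helps must narrow a good weight vector down to a list far shorter than would otherwise be possible. We also determine how good the vector must be. With $m$ observations there is an explicit threshold $\rho_*=\Theta((n/m)^{1/(t-2)})$ on its squared correlation. Every weight vector above $\rho_*$ gives a consistent polynomial time estimator. Useful side information of any form and size contains a weight vector reaching $\rho_*$ up to polylogarithmic factors, when the degree is polylogarithmic. Under a size bound, it contains one reaching $(1-\epsilon)\rho_*$.

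## 1 Introduction

A tensor of order $t$ and side length $n$ has $n^t$ entries, but if its rank is bounded it is described by $O(n)$ parameters. Tensor completion asks us to estimate it from a small random set of noisy entries. Roughly linearly many observations suffice statistically, whereas the known polynomial time methods need about $n^{t/2}$. Barak and Moitra [2] traced this gap to rank one tensors with a random sign vector as the latent factor, which encode noisy XOR formulas.

Yu and Xi [21] showed that the gap disappears given a weight vector for each mode that is not nearly orthogonal to the latent factors. They average the tensor against these vectors, solve the resulting matrix problems, and obtain a consistent estimate from $n^{1+\kappa}$ entries for any $\kappa>0$.

A weight vector is only one of many things one might know about a latent factor. Side information could be a similarity graph, a family of parity checks, a collection of covariates, or a message designed expressly to help the estimator. In this paper we ask whether the assumption of Yu and Xi is necessary. Can side information break the $n^{t/2}$ barrier without containing a weight vector?

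### 1.1 Related Literature

Work on completion with side information fixes its form and proves that it is sufficient. This is done for weight vectors in [21], and for an approximate subspace along one mode by Li and Ng [12]. For the Gaussian spiked tensor model, Montanari and Richard [14] found how accurate a Gaussian copy of the factor must be for approximate message passing to succeed. Our constant $\rho_*$ comes from the small correlation limit of the same state evolution recursion. Their result concerns one algorithm and one form of side information.

We use the low-degree estimation framework of Schramm and Wein [16]. Sharp results are now known for spiked matrices [6, 13, 15, 18] and, by Fu and Sohn [7], for planted hypergraphs and sparse tensor PCA. These concern priors with independent coordinates. Kunisky, Moore and Wein [11] treat the spherical prior. Tsirkas, Wang and Zadik [19] relate low-degree error to the Franz–Parisi potential under conditions on the prior. Conditioning on arbitrary side information produces an arbitrary distribution on the hypercube, which these results do not cover.

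Our proof borrows several ideas. The greedy partition of the posterior resembles density restoring partitions [8] and presampling [20]. Paying entropy to remove correlations is the theme of Eldan's decompositions [5]. Conditioning on adaptive Gaussian measurements before a second moment computation follows Bolthausen [3], and tracking the information in such measurements is used in query lower bounds [17, 22]. Fisher information governs low-degree channel comparisons in [10]. Our algorithm uses tree polynomials and color coding, as in [1, 7, 9, 18].

### 1.2 Contributions

Our main result, Theorem 2, extracts a weight vector from arbitrary useful side information. It applies to estimators whose degree is a small power of $n$ and whose coefficients are arbitrary functions of the side information.

Theorem 1 gives a matching algorithm. It needs only that the squared correlation of the weight vector exceed $\rho_*$, which tends to zero polynomially in $n$. The vector may otherwise be chosen adversarially.

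Together the theorems determine the least amount of side information that makes completion possible, including the leading constant. For $t=3$ and entries of magnitude $\theta$, it is $n^2/(24\theta^2m)$ nats.

## 2 Preliminaries

Fix $t\ge3$, $\theta\in(0,1]$ and $0<\kappa<t/2-1$. The unknown tensor is $T=\theta x^{\otimes t}$ with $x\in\{\pm1\}^n$. We observe $T^{obs}$ on a random set $\Omega\subset[n]^t$ of density $p=n^{-(t-1)+\kappa}$, and set $T^{obs}=0$ elsewhere. The expected number of observations is $m=n^{1+\kappa}$. Define
$$
\alpha=\frac{\theta^2m}{n},\qquad q_*=\big(t(t-1)\alpha\big)^{-1/(t-2)},\qquad \rho_*=\frac{t-2}{t-1}\,q_*=\max_{q\ge0}\,(q-t\alpha q^{t-1}).
$$
Thus $\rho_*=\Theta(n^{-\beta})$ with $\beta=\kappa/(t-2)<1/2$. Put $c_0=(1-2\beta)/6$.

Logarithms are natural and norms are Euclidean. Constants may depend on $t,\theta,\kappa$ and a fixed $\epsilon\in(0,1)$. The error of an estimator is
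$$
\operatorname{err}(\hat T)=\mathbb E\|\hat T-T\|^2/\|T\|^2,
$$
so the zero estimator has error 1. The *strength* of a weight vector $W\ne0$ is its squared correlation with the factor,
$$
\operatorname{str}(W)=\frac{\langle W,x\rangle^2}{n\|W\|^2}.
$$
The strength of a finite list $\mathcal L$ is the largest strength of its members. If $x$ is uniform and $\mathcal L$ is independent of $x$, Hoeffding's inequality gives
$$
\mathbb P(\operatorname{str}(\mathcal L)\ge\rho)\le2|\mathcal L|e^{-n\rho/2}. \tag{1}
$$
A list of size $e^{o(n\rho)}$ can therefore reach strength $\rho$ only by using side information.

Given side information $S$, a *degree $D$ estimator* is one whose entries are multilinear polynomials of degree at most $D$ in $T^{obs}$, with coefficients that are arbitrary functions of $S$. A *pattern-aware* estimator may also let the coefficients depend arbitrarily on $\Omega$.

## 3 Key Intuition in a Simple Setting

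This section is heuristic. Take $t=3$. Contracting two modes of $T^{obs}$ with a vector of strength $q$ gives a noisy copy of $x$. The three choices of free mode together have signal to noise ratio $3\alpha q^2$ per coordinate. Strengths of weak independent copies add. Starting from strength $\rho$, we can therefore iterate $q\mapsto\rho+3\alpha q^2$, and the iteration escapes exactly when $\rho>1/(12\alpha)=\rho_*$.

General side information could interact with the data in other ways. To control them, we let an observer search for directions in which the posterior of $x$ has a heavy tail. Whenever $x$ lies in such a tail, the observer is told so and contracts the data along that direction. Heavy tails are cheap to name, so these messages are short.

If the search runs out of directions, the remaining data look like noise to low-degree polynomials. Otherwise the observer builds a strong weight vector. The data contributed only a noisy copy of $x$ to that vector, and we show that this accounts for at most $3\alpha q^2$ of its strength. The rest must have come from the side information.

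## 4 Algorithm

The input is $T^{obs}$, the number $\rho=(1+\epsilon)\rho_*$, and a vector $W$ with
$$
|\langle W,x\rangle-n|\le1,\qquad \|W\|^2\le n/\rho. \tag{2}
$$
Any vector of strength at least $(1+2\epsilon)\rho_*$ satisfies (2) after rescaling, and the scale takes $O(\log n)$ nats to specify.

**Phase 1 (Choosing weights).** Set $s_0=\rho$ and
$$
s_k=\rho+t\alpha\Big(\frac{s_{k-1}}{1+s_{k-1}}\Big)^{t-1},\qquad \pi_k=\rho/s_k .
$$
Let $L$ be the first index with $s_L\ge\alpha/2^t$. Take $t$ disjoint complete $(t-1)$-ary trees of height $L$, with $N$ nodes in total.

**Phase 2 (Averaging over trees).** Set $\hat T(\mathbf i)=0$ if $\mathbf i$ has a repeated coordinate. Otherwise form a random monomial as follows.

*Step 1.* Independently give each node of height $k$ type 0 with probability $\pi_k$, and each type $\ell\in[t]$ with probability $(1-\pi_k)/t$. Here $\pi_0=1$. A node is *active* if no proper ancestor has type 0.

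*Step 2.* Choose a uniform injection $\phi$ from the nodes to $[n]$ that sends the roots to $i_1,\dots,i_t$.

*Step 3.* An active node $a$ of type 0 contributes the factor $W(\phi(a))$. An active node of type $\ell$ contributes $T^{obs}(e)/(p\theta)$. The index $e$ has $\phi(a)$ in position $\ell$ and the labels of the children of $a$, in order, in the other positions.

Let $\hat T(\mathbf i)$ be $\theta$ times the expectation of this monomial over the types and $\phi$.

**Phase 3 (Evaluation).** For a uniform coloring of $[n]$ with $N$ colors, multiply the monomial by the indicator that all nodes receive different colors, and by $N^N/N!$. The resulting expectation is computed in time $2^{O(N)}n^{O(1)}$ by dynamic programming over a node, its label, its activity and the colors in its subtree. Average over $\lceil ne^{2N}\rceil$ colorings.

## 5 Theoretical Guarantees

The model is the random XOR instance of [2, 21].

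**Assumption 1 (Sampling Model).** Each index belongs to $\Omega$ independently with probability $p$, independently of $x$.

**Assumption 2 (Observation Noise).** Given $x$ and $\Omega$, the observed entries are independent signs with means $T(\mathbf i)$.

**Assumption 3 (Side Information).** The factor $x$ is uniform on $\{\pm1\}^n$. The side information $S$ is any random variable that is independent of $T^{obs}$ given $x$.

**Theorem 1 (Sufficiency).** *Under Assumptions 1 and 2, the algorithm has error $o(1)$, uniformly over all $x$ and $W$ satisfying (2). It has degree $O(\log n)$ and runs in polynomial time.*

**Theorem 2 (Necessity).** *Let Assumptions 1 to 3 hold and let $1\le D\le n^{c_0}$. Consider either of the following cases.*

*(a) $S$ is arbitrary, and $\rho=\rho_*(D\log^2n)^{-2/(t-2)}$.*

*(b) The mutual information satisfies $I(x;S)\le n\sqrt{\rho_*}/\log^3n$, and $\rho=(1-\epsilon)\rho_*$.*

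*Then there is a list $\mathcal L(S)$ of $e^{o(n\rho)}$ weight vectors, depending only on $S$, such that every degree $D$ estimator satisfies*
$$
\operatorname{err}(\hat T)\ \ge\ 1-\mathbb P\big(\operatorname{str}(\mathcal L(S))\ge\rho\big)-o(1).
$$
*If $\theta<1$, the same holds for pattern-aware estimators with $\rho_*$ replaced by $(1-\theta^2)^{1/(t-2)}\rho_*$.*

Thus side information that permits consistent estimation yields a weight vector of strength $\rho$ after a hint of $o(n\rho)$ nats. By (1), the hint alone could give only strength $o(\rho)$.

**Corollary 3.** *Let $b_*=n\rho_*/2$, and suppose $D/\log n\to\infty$ and $D\le n^{c_0}$. Minimize the error over degree $D$ estimators and over side information.*

*(i) If $S$ may take at most $e^b$ values, the least error tends to 1 for $b\le(1-\epsilon)b_*$, and to 0 for $b\ge(1+\epsilon)b_*$.*

*(ii) If the constraint is $I(x;S)\le rb_*$ for a fixed $r\geq 0$, the least error tends to $\max(1-r,0)$.*

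### 5.1 Discussion

Part (b) covers side information polynomially larger than $b_*$, and part (a) has no size restriction. In these ranges a count of bits cannot decide whether $S$ is useful. The proofs also give both theorems for the Gaussian model (3) below, where the lower bound covers all polynomials.

The list cannot be replaced by a single vector. Split $[n]$ into $d=n^\delta$ equal blocks with $\beta<\delta<(1+\kappa)/t$, and let $S$ reveal the relative signs within each block. Averaging sign-corrected observations over products of blocks is a degree 1 estimator with error $O(d^t/m)=o(1)$. Yet any one vector $W(S)$ has expected strength at most $1/d$, which is polynomially smaller than $\rho_*$.

The exact constant needs some size restriction. Blocks of size two cost $\Theta(n)$ nats, halve the dimension and double $\alpha$, which lowers the threshold. We do not know whether part (b) extends to all $I(x;S)=o(n)$, or whether the loss for pattern-aware estimators is real.

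Our lower bound concerns low-degree estimators on rank one instances. It does not cover all polynomial time algorithms. For example, Gaussian elimination solves the noiseless case $\theta=1$. We also make no claim that the list is efficiently computable.

### 5.2 Proof Sketch

We state four lemmas here and prove everything in the appendix. The first moves the problem to the Gaussian model
$$
Y=\lambda x^{\otimes t}+G,\qquad \lambda^2=(1+o(1))\,\alpha n^{1-t}, \tag{3}
$$
where $G$ has i.i.d. standard Gaussian entries independent of $(x,S)$.

**Lemma 1.** *For every degree $D$ estimator there is a polynomial of degree at most $D$ in $Y$, with coefficients depending on $S$, whose error is no larger. For pattern-aware estimators this holds with $\alpha/(1-\theta^2)$ in place of $\alpha$.*

For a subspace $V\subset\mathbb R^n$, let $P$ be the projection onto $V$. Write each mode as $V\oplus V^\perp$, and let $\Pi_j$ project tensors onto the sum of the blocks with exactly $j$ factors $V^\perp$. The next lemma describes the observer of Section 3.

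**Lemma 2.** *Let $n^{-1/2}\le q\le q_*$, and put*
$$
\sigma=\log n,\qquad J=\lceil(nq+1)/\sigma^2\rceil,\qquad h=t\lambda^2(nq)^{t-1}.
$$
*There is a transcript $\mathcal F$, a function of $(x,S,Y)$ that includes $S$, with the following properties. It determines a subspace $V$ and an outcome, either "overflow" or "regular".*

*(i) Let $y=\sqrt h\,x+g$, with $g$ an independent standard Gaussian vector. There is a list $\mathcal L_0(S,y)$ of size $e^{O(nq/\log n)}$ with $\mathbb P(\operatorname{str}(\mathcal L_0)\ge q)\ge\mathbb P(\text{overflow})-o(1)$.*

*(ii) If the outcome is regular, then $\|Px\|^2\le nq+1$ and $\mathcal F$ determines $\Pi_{\le1}Y$. Given $(\mathcal F,x)$, the tensor $\Pi_{\ge2}G$ is standard Gaussian on the range of $\Pi_{\geq2}$.*

*(iii) Outside an event of probability $o(1)$, a regular outcome has a posterior $\mu=\operatorname{Law}(x\mid\mathcal F)$ with*
$$
\mu\big(\langle v,x\rangle^2>\sigma^2j\big)\le n^2e^{-j}\quad\text{for all unit }v\perp V\text{ and }j\in[J]. \tag{4}
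$$

*(iv) $I(x;\mathcal F)\le I(x;S)+O(nq)$.*

**Lemma 3.** *In case (a) of Theorem 2 take $q=\rho$, and in case (b) take $q=(1-\epsilon/3)q_*$. Every estimator of degree at most $D$ in $Y$ has error at least $\mathbb P(\text{regular})-o(1)$.*

It remains to remove the noisy copy $y$ from the list.

**Lemma 4.** *Let $\mathcal L_0(S,y)$ be a list of size at most $M$ that has strength at least $q$ with probability $\tau$.*

*(a) Some list $\mathcal L(S)$ of size at most $\lceil ne^{nh}\rceil M$ has strength at least $q$ with probability at least $\tau-o(1)$.*

*(b) Suppose $h$ and $q-h$ are both $\Theta(\rho_*)$, that $M=e^{o(nh)}$, and that $I(x;S)\le n\sqrt{\rho_*}$. Then some list $\mathcal L(S)$ of size $e^{o(nh)}$ has strength at least $(1-\epsilon/3)(q-h)$ with probability at least $\tau-o(1)$.*

## Appendix A: Proofs

Some lists below use independent auxiliary randomness. By averaging, it can be fixed without lowering the probability of success.

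### A.1 Proof of Main Theorem

*Proof of Theorem 2.* By Lemmas 1 to 3,
$$
\operatorname{err}(\hat T)\ge1-\mathbb P(\operatorname{str}(\mathcal L_0(S,y))\ge q)-o(1).
$$
Moreover $h/q=(1+o(1))(q/q_*)^{t-2}/(t-1)$. In case (a) we have $h=o(q)$, and Lemma 4(a) gives the required list. In case (b) we have $h=\Theta(\rho_*)$ and $q-h\ge(1-\epsilon/3-o(1))\rho_*$, so Lemma 4(b) gives it. The pattern-aware statement follows on replacing $\alpha$ by $\alpha/(1-\theta^2)$. ∎

*Proof of Corollary 3.* For the lower bounds, apply Theorem 2(b) with $\rho=(1-\delta)\rho_*$ for a small fixed $\delta$. Let $E$ be the event $\operatorname{str}(\mathcal L(S))\ge\rho$.

In (i), a union bound over the values of $S$ in (1) gives $\mathbb P(E)\le e^{b-(1-\delta-o(1))b_*}\to0$.

In (ii), $E$ would have probability at most $e^{-(1-\delta-o(1))b_*}$ if $x$ and $S$ were independent. The data processing inequality therefore gives
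$$
\mathbb P(E)\le\frac{I(x;S)+\log2}{(1-\delta-o(1))b_*}.
$$
Now let $\delta\to0$.

For the upper bounds, let $e_K$ be the expected maximum of $K$ independent standard Gaussians, so that $e_K^2/(2\log K)\to1$. Split $[n]$ into blocks of length $\ell=\lfloor e_K^2/((1+\epsilon/2)\rho_*)\rfloor$, ignoring a final incomplete block. Draw $K$ uniform sign vectors for each block. Let $S$ name the one best correlated with $x$ in each block, and also give the integer $\langle W,x\rangle$ for their concatenation $W$.

The central limit theorem and Chebyshev's inequality give $\operatorname{str}(W)=(1+o(1))e_K^2/\ell$ in probability. For a large constant $K$, the message has length $(n/\ell)\log K+O(\log n)\le(1+\epsilon)b_*$. Apply Theorem 1 if $\operatorname{str}(W)\ge(1+\epsilon/3)\rho_*$, and output zero otherwise. Fixing the codebooks by averaging proves (i). For (ii), send this message with probability $\min(1,r/(1+\epsilon))$, and let $\epsilon\to0$. ∎

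### A.2 Comparison with Gaussian Noise

*Proof of Lemma 1.* Given $(x,S)$, the entries of $T^{obs}$ are independent, with means $pT(e)$ and variance $p-p^2\theta^2$. These determine the first two moments of any multilinear polynomial. We may therefore replace $T^{obs}$ by $\sqrt{p-p^2\theta^2}\,Y$ with $\lambda^2=p\theta^2/(1-p\theta^2)$.

Now let $f$ be an entry of a pattern-aware estimator, and fix $S$. Let $\bar f(X)$ be its expectation when the observed signs have means $\theta X(e)$. This is a multilinear polynomial of degree at most $D$ in $X$. At $X=x^{\otimes t}$, the scores
$$
\zeta_e=\frac{\theta T^{obs}(e)}{1+\theta X(e)T^{obs}(e)}
$$
are independent and centered, with variance $\lambda^2:=p\theta^2/(1-\theta^2)$. For every set $A$ of indices, $\partial^A\bar f(X)=\mathbb E[f\prod_{e\in A}\zeta_e]$. Bessel's inequality gives
$$
\mathbb Ef^2\ge\sum_A\lambda^{-2|A|}(\partial^A\bar f(X))^2=\mathbb E\bar f(X+G/\lambda)^2 .
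$$
So $\bar f(Y/\lambda)$ has the same conditional mean as $f$ and no larger second moment. ∎

### A.3 Exposing Heavy Directions

*Proof of Lemma 2.* Given orthonormal vectors $v_1,\dots,v_k$, write $a_i=\langle v_i,x\rangle$. A *probe* is the vector obtained by contracting $t-1$ modes of $Y$ with some $v_{k_1},\dots,v_{k_{t-1}}$. Its signal part is $\lambda a_{k_1}\cdots a_{k_{t-1}}x$. In an orthonormal basis extending the $v_i$, the probes are fibers of $Y$. Together they make up $\Pi_{\le1}Y$ for $V=\operatorname{span}(v_i)$.

The transcript starts with $S$. At the start of round $k$, let $V=\operatorname{span}(v_1,\dots,v_{k-1})$ and let $\nu$ be the posterior of $x$ given the transcript.

1. Set $R=\{\pm1\}^n$. While there are a unit $v\perp V$ and a $j\in[J]$ such that $C=R\cap\{\langle v,\cdot\rangle^2>\sigma^2j\}$ has $\nu(C)\ge e^{-j}$, declare $C$ a cell with data $(v,j)$ and remove it from $R$.
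2. If $x$ lies in the final set $R$, reveal this and stop with a regular outcome.
3. Otherwise reveal the cell containing $x$, and call its data $(v_k,j_k)$. Reveal $\hat a_k$, which is $a_k$ rounded toward zero to a multiple of $n^{-t}$. If $\sum_{i\le k}\hat a_i^2\ge nq$, stop with overflow.
4. Reveal all probes built from $v_1,\dots,v_k$.

To make Step 1 measurable, search in a fixed order through normalized projections of rational vectors. This loses nothing, because the inequality defining $C$ is strict.

After each completed round, $\sigma^2\sum j_i\le\sum a_i^2\le nq+1$. Hence there are at most $J+1$ rounds, and $\sum j_i\le2J$ including the last. In every round $\sum_Ce^{-j(C)}\le\sum_C\nu(C)\le1$, and $\hat a_k$ has at most $3n^{t+1}$ possible values.

*Part (ii).* Each decision depends only on $x$ and the transcript so far. By induction and rotation invariance, the unrevealed part of $G$ remains standard Gaussian given these. This proves (ii). It also shows that the new entries of each probe have the form
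$$
Q\,(\lambda a_{k_1}\cdots a_{k_{t-1}}x+g'), \tag{5}
$$
where $Q$ is a known orthogonal projection and $g'$ is a fresh standard Gaussian vector.

*Part (iii).* The probability of stopping in a set with $\nu(R)<n^{-2}$ is at most $(J+1)n^{-2}$. Otherwise $\mu=\nu(\cdot\mid R)$ satisfies (4), because Step 1 has terminated.

*Part (iv).* Compare the transcript with a reference subprobability law that ignores $x$. In each round it selects $R$ with weight $1/2$ and a cell with weight $e^{-j}/2$. It selects $\hat a_k$ uniformly and answers probes with pure noise. The mutual information is at most the expected relative entropy to this law, so the chain rule gives
$$
I(x;\mathcal F\mid S)\le O(J\log n)+\tfrac12t\lambda^2n(nq+1)^{t-1}=O(nq).
$$

*Part (i).* From $y$ and an independent Brownian bridge, construct the path $y_s=sx+B_s$ for $0\le s\le h$, where $B$ is standard Brownian motion. We simulate the procedure, keeping its rules for forming cells. To answer a probe, put $c=\lambda\hat a_{k_1}\cdots\hat a_{k_{t-1}}\neq0$ and use the next unused interval of length $c^2$ to return
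$$
Q\,(y_{s+c^2}-y_s)/c .
$$
By the strong Markov property, this has law (5) with $\hat a$ in place of $a$. The total time used is $t\lambda^2(\sum\hat a_i^2)^{t-1}\le h$, where the sum is over completed rounds.

Given $(x,S)$, the relative entropy between the true and simulated runs is at most
$$
\tfrac12t\lambda^2n\,\mathbb E\|a^{\otimes(t-1)}-\hat a^{\otimes(t-1)}\|^2=O(\alpha n^{1-2t})=o(1).
$$
By Pinsker's inequality, their overflow probabilities differ by $o(1)$. On overflow, $W=\sum\hat a_iv_i$ satisfies $\langle W,x\rangle\ge\|W\|^2\ge nq$, so $\operatorname{str}(W)\ge q$.

Finally, fix $S$ and the path. For every candidate $x^\circ$ in the support of $x$ given $S$, run the simulation with Steps 2 and 3 answered according to $x^\circ$. The posteriors used in Step 1 are defined by Bayes' formula, since $x^\circ$ is consistent with its transcript. Let $\mathcal L_0$ collect the vectors $W$ from the runs that overflow.

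Give a message $(C,\hat a)$ weight $e^{-j(C)}/(3n^{t+1})$. The weights available in each round sum to at most 1. The overflowing message sequences are prefix-free, and each has weight at least $e^{-2J}(3n^{t+1})^{-(J+1)}$. Hence $|\mathcal L_0|\le e^{O(J\log n)}=e^{O(nq/\log n)}$. ∎

### A.4 Failure of Low-Degree Estimators after a Regular Outcome

We first prove two auxiliary lemmas. Primes denote independent copies, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable.

**Lemma 5.** *Let $(X,Z)$ be a finitely valued pair of random vectors with $\|X\|=1$ and $\|\langle Z,Z'\rangle\|_{2D}\le1/(16D)$. Let $G$ be an independent standard Gaussian vector, and put $\omega=\|\langle X,X'\rangle\|_2$. Every polynomial map $F$ of degree at most $D$ satisfies $\mathbb E\|F(Z+G)-X\|^2\ge1-4\omega$.*

*Proof.* Write $|F|^2=\mathbb E\|F(G)\|^2$. The Hermite expansion gives $\mathbb E\|\nabla^kF(G)\|^2\le D^k|F|^2$. For $k\le D$ we have
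$$
\|\mathbb EZ^{\otimes k}\|^2=\mathbb E\langle Z,Z'\rangle^k\le(16D)^{-k},
$$
and by Cauchy–Schwarz,
$$
\|\mathbb E[X\otimes Z^{\otimes k}]\|^2=\mathbb E\big[\langle X,X'\rangle\langle Z,Z'\rangle^k\big]\le\omega(16D)^{-k}.
$$
Let $\tilde F(g)=\mathbb E_ZF(g+Z)$. Taylor expansion in $Z$ gives $|\tilde F-F|\le(e^{1/4}-1)|F|\le|F|/3$. By Jensen's inequality, $r^2:=\mathbb E\|F(Z+G)\|^2\ge|\tilde F|^2\ge\frac49|F|^2$. The same expansion gives
$$
\mathbb E\langle F(Z+G),X\rangle\le e^{1/4}\sqrt\omega\,|F|\le2\sqrt\omega\,r .
$$
The error is thus at least $1-4\sqrt\omega\,r+r^2\ge1-4\omega$. ∎

From now on let $u=x-Px$ and $U=\langle u,u'\rangle=\langle u,x'\rangle$. The next lemma turns the crude bound (4) into an overlap bound with the exact Gaussian constant.

**Lemma 6.** *Let $q=\Theta(\rho_*)$ and $b=n\sqrt{\rho_*}/\log^2n$. Suppose $\mu$ has density at most $e^b$ with respect to the uniform law, and satisfies (4) with $2n^2$ in place of $n^2$. For each fixed $\gamma<1$ and large $n$,*
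$$
\mathbb E_{\mu\otimes\mu}\exp(\gamma U^2/2n)\le n .
$$

*Proof.* For even $k\ge\log n$, define the seminorm $\Psi(z)=(\mathbb E_\mu|\langle u,z\rangle|^k)^{1/k}$, and let $\Lambda_k=\max_{\|z\|=1}\Psi(z)$ be its Lipschitz constant. Let $g_k=\Theta(\sqrt k)$ be the $L^k$ norm of a standard Gaussian. For uniform $z\in\{\pm1\}^n$, comparison with Gaussian moments gives $\|\Psi(z)\|_k\le g_k\sqrt n$.

We use the convex concentration inequality [4, Theorem 6.10]: a convex $\Lambda$-Lipschitz function of a uniform sign vector exceeds its mean by more than $s\Lambda$ with probability at most $e^{-s^2/8}$. Under $\mu$ this probability is at most $e^{b-s^2/8}$. Integrating,
$$
\|U\|_k=\|\Psi(x')\|_k\le g_k\sqrt n+C\Lambda_k\sqrt{b+k}. \tag{6}
$$
We claim that $\|U\|_k\le(1+o(1))g_k\sqrt n$ uniformly in $k$. There are three ranges.

- For $k\le J/\log n$, (4) gives $\Lambda_k\le C\sigma\sqrt k$. Indeed $(2n^2)^{1/k}=O(1)$, and the tail beyond level $J$ contributes at most $2n^{k/2+2}e^{-J}\le1$ to the $k$-th moment. Since $\sigma^2(b+J)=o(n)$, the last term of (6) is $o(\sqrt{nk})$.
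- For $J/\log n\le k\le\sqrt{nb}$, Hoeffding's inequality and the density bound give $\Lambda_k\le C\sqrt{b+k}$. The last term of (6) is then $O(b+k)$. This is $o(\sqrt{nk})$ because $b^2/n=o(J/\log n)$ and $k=o(n)$.
- For $k\ge\sqrt{nb}$, the density bound directly gives $\|U\|_k\le e^{b/k}g_k\sqrt n$.

Now expand the exponential in powers $U^k$. The terms with $k\ge\log n$ sum to at most $(1-\gamma-o(1))^{-1/2}$. For smaller $k$, monotonicity of norms gives $\|U\|_k^2\le(1+o(1))n\log n$, so those terms sum to at most $n^{1/2+o(1)}$. ∎

*Proof of Lemma 3.* Condition on a regular transcript satisfying (4). We use the identity
$$
\langle\Pi_jx^{\otimes t},\Pi_jx'^{\otimes t}\rangle=\binom tj\langle Px,Px'\rangle^{t-j}U^j. \tag{7}
$$
In each case we find $j_0$ and $\Delta$ such that only $\Pi_{\ge j_0}Y$ remains unrevealed, and two samples from the current posterior satisfy
$$
\mathbb P(|U|>\Delta)\le n^{-4tD}. \tag{8}
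$$

*Case (a).* Here $nq^2=\Omega(n^{2c_0}/\log^8n)$, so $D\log^3n=o(nq^2)$ and $D\log n=o(J)$. Apply (4) with $v=u'/\|u'\|$ and $j=\lceil(4tD+2)\log n\rceil$. This gives (8) with $j_0=2$ and $\Delta^2=CnD\log^3n$.

*Case (b).* Let $b$ be as in Lemma 6, and put $\imath=\log(2^n\mu(x))$. Before conditioning, Lemma 2(iv) gives $\mathbb E\imath=O(b/\log n)$, and $\mathbb P(\imath<-s)\le e^{-s}$. By Markov's inequality, with probability $1-o(1)$ the event $\{\imath\le b-1\}$ occurs and has $\mu$-measure at least $1/2$. Reveal this event. This leaves the unrevealed noise unchanged, and the new posterior, still called $\mu$, satisfies the hypotheses of Lemma 6.

Next reveal $Y_2=\Pi_2Y$, whose signal is $Z_2=\lambda\Pi_2x^{\otimes t}$. Since $q/q_*$ is a constant below 1, (7) gives $\langle Z_2,Z_2'\rangle\le\gamma U^2/2n$ for a constant $\gamma<1$. Let $c=(1-\gamma)/4$. Let $\varphi(Y_2)$ be the expectation of $e^{cU^2/n}$ under two samples from the posterior given $Y_2$. Let $\mathsf L$ be the likelihood ratio of $Y_2$ against pure noise, and let $\mathbb E_0$ denote expectation under pure noise. Then
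$$
\mathbb E\sqrt\varphi=\mathbb E_0[\mathsf L\sqrt\varphi]\le(\mathbb E_0[\mathsf L^2\varphi])^{1/2}=\Big(\mathbb E_{\mu\otimes\mu}e^{\langle Z_2,Z_2'\rangle+cU^2/n}\Big)^{1/2}\le\sqrt n,
$$
by Lemma 6 with parameter $(1+\gamma)/2$. So $\varphi\le n^3$ with probability at least $1-1/n$. On that event, (8) holds with $j_0=3$ and $\Delta^2=CnD\log n$.

*Conclusion.* Let $Z=\lambda\Pi_{\ge j_0}x^{\otimes t}$. In both cases $\Delta\le nq$. When $|U|\le\Delta$, (7) gives
$$
|\langle Z,Z'\rangle|\le C\alpha q^{t-2}\,\frac{\Delta^2}{n}\Big(\frac{\Delta}{nq}\Big)^{j_0-2}.
$$
This is $O(1/(D\log n))$ in case (a) and $O((D\log n)^{3/2}n^{-3c_0})$ in case (b). Both are $o(1/D)$. We always have $|\langle Z,Z'\rangle|\le\lambda^2n^t\le n^{t/2}$, so (8) implies $\|\langle Z,Z'\rangle\|_{2D}=o(1/D)$.

Also $|\langle x,x'\rangle|\le nq+1+|U|$, so $X=n^{-t/2}x^{\otimes t}$ has $\omega=o(1)$. Given everything revealed, the estimator is a polynomial of degree at most $D$ in $Z+\Pi_{\ge j_0}G$. By Lemma 5 its conditional error is at least $1-o(1)$. The discarded events have total probability $o(1)$. ∎

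### A.5 Removing the Noisy Copy

*Proof of Lemma 4.* We begin with a sampling fact. Suppose the likelihood ratio of a law $\mathsf P$ against the standard Gaussian has second moment at most $K$. Then $\lceil nK\rceil$ independent standard Gaussian samples hit any given set $A$ with probability at least $\mathsf P(A)-n^{-1/2}$. Indeed, $A$ has Gaussian measure at least $\mathsf P(A)^2/K$ by Cauchy–Schwarz, and $1-e^{-ns^2}\ge s-n^{-1/2}$ on $[0,1]$.

*Part (a).* Given $(x,S)$, the law of $y$ has $K=e^{nh}$. Take the union of the lists $\mathcal L_0(S,y^{(i)})$ over the samples $y^{(i)}$.

*Part (b).* Sampling conditionally on $x$ is now too expensive. We instead sample conditionally on a coarse description of $x$.

*Step 1: a partition with nearly Gaussian tails.* Let $\eta=1/\log n$. For each value of $S$, choose a partition of the cube maximizing
$$
\mathbb E\|\bar x\|^2-2(1+\eta)H(\mathcal R)
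$$
under the law of $x$ given that value. Here $\mathcal R$ is the cell containing $x$, $H$ is entropy, and $\bar x=\mathbb E[x\mid S,\mathcal R]$. Put $z=x-\bar x$.

Let $v$ be a unit vector and $s>0$. Suppose $\{\langle v,z\rangle\ge s\}$ has conditional probability $r>0$ in some cell. Splitting it off raises the first term by at least $rs^2$ and the entropy by at most $r\log(e/r)$, each multiplied by the mass of the cell. By maximality,
$$
\mathbb P(\langle v,z\rangle\ge s\mid S,\mathcal R)\le e\cdot\exp\Big(-\frac{s^2}{2(1+\eta)}\Big). \tag{9}
$$

The squared norm of the mean of a law on the cube is at most twice its relative entropy to the uniform law. Hence $\mathbb E\|\bar x\|^2\le2I(x;S)+2H(\mathcal R\mid S)$. Comparison with the trivial partition gives $2(1+\eta)H(\mathcal R\mid S)\le\mathbb E\|\bar x\|^2$. Together these give $\mathbb E\|\bar x\|^2\le4I(x;S)/\eta$. We may therefore restrict to cells with $\|\bar x\|\le\sqrt n/\log n$, losing probability $o(1)$.

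*Step 2: the extra strength comes from $\bar x$.* Let $\hat y=y/\|y\|$. With probability $1-o(1)$, we have $\|y\|^2=(1+o(1))n$ and
$$
\langle\hat y,x\rangle=(1+o(1))\sqrt{nh},\qquad\langle\hat y,z\rangle=(1+o(1))\sqrt{nh}. \tag{10}
$$
For $w\in\mathcal L_0(S,y)$, let $w^\perp$ be the normalized component of $w$ orthogonal to $\hat y$. Discard $w$ if this component vanishes, since by (10) its strength is then below $q$.

Fix a small $\delta>0$. We claim that with probability $1-o(1)$, every $w$ in the list has $|\langle w^\perp,z\rangle|\le\delta\sqrt{nh}$. A violation together with (10) implies, for one choice of sign,
$$
\langle\hat y\pm\delta w^\perp,z\rangle\ge(1+7\delta^2/8)\sqrt{nh}.
$$
Note that $(1+7\delta^2/8)^2/(1+\delta^2)\ge1+\delta^2/2$. If $y$ were an independent standard Gaussian vector, (9) and a union bound would bound the probability of this event by
$$
2eM\exp\Big(-\frac{(1+\delta^2/2)\,nh}{2(1+\eta)}\Big).
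$$
The true law has likelihood ratio $\exp(\sqrt h\langle y,x\rangle-nh/2)$ against that one, which is $e^{(1+o(1))nh/2}$ on the event above (10). The product of the two bounds tends to zero, proving the claim.

If $w$ has strength at least $q$, then $\langle\hat y,x\rangle^2+\langle w^\perp,x\rangle^2\ge nq$. So with probability at least $\tau-o(1)$, some $w\in\mathcal L_0(S,y)$ satisfies
$$
|\langle w^\perp,\bar x\rangle|\ge\sqrt{n(q-h)}-2\delta\sqrt{nh}. \tag{11}
$$

*Step 3: sampling.* Event (11) depends only on $(S,\mathcal R,y)$. Given $(S,\mathcal R)$, the likelihood ratio of $y$ has second moment $\mathbb Ee^{h\langle x,x'\rangle}$. Writing $x'=\bar x+z'$ and using (9), this is at most
$$
K=Ce^{nh/\log n+Cnh^2}=e^{o(nh)}.
$$
Draw $\lceil nK\rceil$ standard Gaussian vectors $y^{(i)}$. Let $\mathcal L(S)$ contain all the vectors $w^\perp$ formed from $y^{(i)}$ and $\mathcal L_0(S,y^{(i)})$. By the sampling fact, one of them satisfies (11) with probability at least $\tau-o(1)$.

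The first such vector is independent of $z$ given $(S,\mathcal R)$. By (9), its inner product with $z$ is at most $\delta\sqrt{nh}$ in absolute value with probability $1-o(1)$. Its strength is then at least $(\sqrt{q-h}-3\delta\sqrt h)^2$, which suffices for small $\delta$. ∎

### A.6 Analysis of the Algorithm

*Proof of Theorem 1.*

*Step 1: size of the trees.* The sequence $s_k$ is increasing. Put $r_k=s_k/q_*$. While $r_{k-1}$ is bounded,
$$
r_k=(1+\epsilon)\frac{t-2}{t-1}+\frac{r_{k-1}^{t-1}}{t-1}-o(1)\ge r_{k-1}+\frac\epsilon2-o(1),
$$
by the AM–GM inequality. So $r_k$ exceeds any given constant after $O(1)$ steps. While $s_{k-1}\le1$ we also have $r_k\ge(r_{k-1}/2)^{t-1}/(t-1)$, so the growth is then doubly exponential. Once $s_{k-1}\ge1$ we have $s_k\ge\alpha/2^t$. Thus $L\le\log_{t-1}\log n+O(1)$ and $N=O(\log n)$, which gives the degree and the running time.

*Step 2: moments of the weights.* Put $\xi_e=T^{obs}(e)x^{\otimes t}(e)/(p\theta)$ and $w_j=W(j)x_j$. The $\xi_e$ are i.i.d., with mean 1 and second moment $n^{t-1}/\alpha$. In a monomial, each root label occurs once and each other active label occurs twice. The output of Phase 2 is therefore $T(\mathbf i)F$, where $F$ is the same average of monomials in $\xi$ and $w$.

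By symmetry, averaging the error over $\mathbf i$ with distinct coordinates is the same as fixing $\mathbf i$ and permuting $w$ uniformly. The other indices contribute $O(1/n)$. For disjoint sets $A,B$ of size at most $2N$, we claim
$$
\mathbb E\prod_{j\in B}w_j=1+o(1),\qquad0\le\mathbb E\prod_{j\in A}w_j^2\prod_{j\in B}w_j\le(1+o(1))\rho^{-|A|}. \tag{12}
$$
Condition on the values in $A$, and let $p_r$ be the $r$-th power sum of the remaining values. With $\zeta=(n\rho)^{-1/2}$, (2) gives $p_1=n(1+O(\sqrt N\zeta))$ and $|p_r|\le(n\zeta)^r$ for $r\ge2$.

The sum of products over injective $k$-tuples equals
$$
\sum_{\psi\in\mathfrak S_k}\operatorname{sgn}(\psi)\prod_{\text{cycles }c\text{ of }\psi}p_{|c|}.
$$
At most $k^s$ permutations move exactly $s$ points. For $k\le2N$ the sum is thus $p_1^k(1+O(k^2\zeta^2))=(1+o(1))n^k$. Finally $\mathbb E\prod_{A}w_j^2\le(n/\rho)^{|A|}(n-2N)^{-|A|}$. This proves (12), and hence $\mathbb EF=1+o(1)$.

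*Step 3: the second moment.* Let $\mathcal A$ be the random set of variables in the monomial. For a set $\mathcal K$ of $d$ tensor variables and $l$ weight variables, put $M(\mathcal K)=(n^{t-1}/\alpha)^d\rho^{-l}$. By (12),
$$
\mathbb EF^2\le(1+o(1))\,\mathbb EM(\mathcal A\cap\mathcal A')\le(1+o(1))\sum_{\mathcal K}\mathbb P(\mathcal K\subset\mathcal A)^2M(\mathcal K). \tag{13}
$$

A *pattern* $\Gamma$ is a nonempty connected set of nodes with prescribed types, in which no node of type 0 has a child. Let $\operatorname{pr}(\Gamma)$ be the probability of these types. If $\Gamma$ has $d$ nonzero types and $l$ zero types, its variables involve the labels of $1+(t-1)d$ nodes. Let $f(\Gamma)$ be the number of these that are not roots.

Define $\Sigma_k=\sum_\Gamma\operatorname{pr}(\Gamma)^2\alpha^{-d}\rho^{-l}$, summed over patterns whose top is a given node of height $k$. Then $\Sigma_0=1/\rho$ and
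$$
\Sigma_k=\frac{\pi_k^2}{\rho}+\frac{(1-\pi_k)^2}{t\alpha}(1+\Sigma_{k-1})^{t-1}.
$$
By induction, $\Sigma_k=1/s_k\le1/\rho$.

Call two variables adjacent if they share a label. If $\mathcal K\subset\mathcal A$, its components come from labelled patterns on disjoint sets of nodes. A specified family of such patterns occurs with probability at most $(1+o(1))\prod\operatorname{pr}(\Gamma)n^{-f(\Gamma)}$.

A component determines its labelled pattern once the top node and its label are chosen, since the rest can be read off downward. So a component containing a root label has at most one pattern, and any other component has at most $N^2$. Each pattern has at most $n^{f(\Gamma)}$ labellings.

For a pattern at a root, $f=(t-1)d$. The components at that root therefore contribute at most $\Sigma_L$ in total to (13). For other patterns $f=(t-1)d+1$. By Cauchy–Schwarz, all other components contribute at most $N^3\max_k\Sigma_k/n$ in total. Summing over all collections of components,
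$$
\mathbb EF^2\le(1+o(1))(1+1/s_L)^t\exp\big(N^3/(n\rho)\big)=1+o(1).
$$
Hence $\mathbb E(F-1)^2=o(1)$.

*Step 4: color coding.* The value obtained from one coloring is an unbiased estimate of $F$. By (12), every product of two monomials has nonnegative expectation. Since $N^N/N!\le e^N$, this estimate has second moment at most $e^{2N}\mathbb EF^2$. Averaging $\lceil ne^{2N}\rceil$ colorings therefore adds $O(1/n)$ to the error. ∎
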